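# Average-case hardness of sparse approximation with a polynomially overcomplete Gaussian basis, under lattice assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding the best approximation of a Gaussian vector in $\mathbb R^M$ by $rM$ columns of an independent Gaussian $M\times N$ matrix, with unrestricted real coefficients. The compression rate $r\in(0,1)$ is fixed, and $N=M^\gamma$ with $\gamma>1+1/r$. We reduce the learning-with-errors problem (LWE) to this task.

Under the standard LWE assumption, which follows from the worst-case quantum hardness of lattice problems, no polynomial-time algorithm finds even half of the best combination of columns with non-vanishing probability. Nor can such an algorithm typically certify any inverse-polynomial lower bound on the minimum distortion. Two stronger, quantitative LWE assumptions exclude approximation within some constant factor and within some power of $M$, respectively. The same reduction shows that compressed sensing with an i.i.d. Gaussian matrix, Gaussian non-zero entries and any inverse-polynomial noise is LWE-hard for $\gamma>1+1/(2r)$. This includes noise levels at which exhaustive search succeeds. A fixed ratio $M/N$ is not covered.

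## I. Introduction

Sparse approximation describes a data vector by a few vectors taken from a large collection, called an overcomplete basis. Drawing the basis at random removes the need to design or learn it, and leaves all of the work to the selection of vectors.

Nakanishi-Ohno, Obuchi, Okada and Kabashima [1] analyzed this strategy by the replica method. They predicted that exhaustive search attains a distortion proportional to $\alpha^{2r/(1-r)}$ when the aspect ratio $\alpha=M/N$ is small. They found that $\ell_1$ regularization and orthogonal matching pursuit fall short of the optimum, and they called for better algorithms. In later experiments, simulated annealing narrowed the gap without closing it [2].

This raises the question of whether any efficient algorithm can replace exhaustive search. Worst-case NP-hardness [3] does not answer it, because both the basis and the data are random. Lower bounds for restricted classes of algorithms would not answer it either.

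Here we give a negative answer for $N=M^\gamma$ with $\gamma>1+1/r$, assuming that LWE is hard. The proof has two steps. First, we locate the minimum distortion so precisely that the best combination of columns can be compared with a planted one at only polynomial loss in probability. Second, we show that the planted combination cannot be recovered efficiently.

The main obstacle is that lattice problems concern integer combinations, whereas our coefficients are real. We overcome it by assigning to every column, in advance, the coefficient it would receive if it were planted. We then hide a lattice in the *products* of columns and coefficients. Every candidate for the planted vector becomes a plain sum of lattice points, up to a small error.

Section II gives the setting, the assumptions and related work. Section III treats the ideal performance, and section IV proves the limits on efficient algorithms. Section V concludes. The two longer calculations are in the appendices.

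## II. Problem setting

### A. Sparse approximation with a Gaussian basis

Fix $r\in(0,1)$ and $\gamma>1$, and put
$$k=\lfloor rM\rfloor,\qquad d=M-k,\qquad N=\lfloor M^\gamma\rfloor,\qquad \alpha=M/N .$$
In the *random ensemble*, $y\in\mathbb R^M$ and $G\in\mathbb R^{M\times N}$ have independent standard Gaussian entries. The basis matrix is $A=G/\sqrt M$.

For a set $I$ of indices, let $P_I$ be the orthogonal projection onto the span of the corresponding columns. The relative residual and the distortion after least squares are
$$b_I=\frac{\|y-P_Iy\|^2}{\|y\|^2},\qquad \epsilon(I)=\frac{\|y\|^2}{2M}\,b_I .$$
A *support* is a set of $k$ indices, and $\epsilon_0$ is the minimum distortion over supports. A *selection algorithm* maps $(G,y)$ to a set $\hat S$ of at most $k$ indices. It may be randomized.

All limits are taken as $M\to\infty$, and inequalities are asserted for large $M$. The letters $c,C$ denote positive constants that depend only on fixed parameters. Algorithms receive real numbers to polynomially many digits. The sampling procedures below run in polynomial time with total variation error $2^{-M^2}$ on those digits, and we ignore this error.

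### B. Hardness assumptions

For constants $\nu\in(0,1)$ and $K\ge2$, let $n=\lfloor\nu M\rfloor$ and $\rho=M^{1-K}$. Let $q$ be the least prime above $M^K$, and write $\mathbb T=\mathbb R/\mathbb Z$.

The input of LWE$(\nu,K)$ is a uniform matrix $B\in\mathbb Z_q^{M\times n}$ and a vector in $\mathbb T^M$. The vector is either uniform, or equal to
$$Bs/q+e\pmod 1,\qquad s\text{ uniform in }\mathbb Z_q^n,\quad e\sim\mathcal N(0,\rho^2I_M).\tag{1}$$
The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases. We use three assumptions, each stated for all $\nu$ and $K$.

- **(H1)** Every polynomial-time test has advantage $M^{-\omega(1)}$.
- **(H2)** For some $\mu=\mu(\nu,K)>0$, every test running in time $2^{\mu M}$ has advantage at most $2^{-\mu M}$.
- **(H3)** For some $\mu=\mu(\nu,K)>0$, every polynomial-time test has advantage at most $M^{-\mu M}$.

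Assumption (H1) is standard. Since $\rho q>2\sqrt n$, a test violating it gives a polynomial-time quantum algorithm for the lattice problems GapSVP and SIVP. That algorithm achieves approximation factor $\tilde O(n/\rho)$ on every $n$-dimensional lattice, for infinitely many $n$ [4, 5].

Assumption (H2) is the usual exponential version. Assumption (H3) is less standard. It says that in polynomial time one cannot improve on guessing $s$ by more than a constant factor in the exponent. We know of no attack contradicting either of them.

### C. Related work

The hardness results in [3, 6, 7] use specially constructed matrices. For i.i.d. Gaussian matrices, evidence for hardness of sparse regression comes from the overlap gap property [8] and from low-degree polynomials [9]. Exact thresholds for Lipschitz algorithms are known for the related problem of projection pursuit [10]. The results of [8–10] concern restricted classes of algorithms.

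The closest reductions are those of Gupte, Vafa and Vaikuntanathan [11]. They derive hardness of sparse regression from lattice problems for ill-conditioned designs, and for an essentially isotropic design in a regime with many solutions. Vafa and Vaikuntanathan [12] treat the symmetric perceptron and number partitioning, where the unknowns are binary. We know of no earlier reduction from a standard assumption to the random ensemble above, or to the identifiable regime of compressed sensing with an i.i.d. Gaussian matrix.

We borrow three ideas:

- replacing a uniform matrix by a lossy one to prove one-wayness [13, 14];
- lifting uniform residues to Gaussian variables by smoothing [15, 16];
- comparing random and planted ensembles through the number of solutions [17, 18].

The counting lower bound on the distortion is also known [19].

## III. Analysis of ideal performance

### A. Minimum distortion

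Let $Z_t$ be the number of supports with $b_S\le t$, and set
$$b_*=\frac dM\Big(\frac kM\Big)^{k/d}\binom Nk^{-2/d}.\tag{2}$$
Each $b_S$ has the law $\mathrm{Beta}(d/2,k/2)$. Stirling's formula therefore gives
$$\mathbb EZ_t\asymp M^{-1/2}(t/b_*)^{d/2}\qquad(t\le1/M).\tag{3}$$

**Proposition 1.** *Let $\gamma>1+1/r$. Uniformly over $M^{2/d}b_*\le t\le M^{-1/2}$,*
$$\mathbb E\,\big|Z_t/\mathbb EZ_t-1\big|\to0 .$$
*The same holds with $(k-1,d+1)$ in place of $(k,d)$.*

The proof is in Appendix A. Together with (3), it shows that with probability tending to one
$$b_*<\min_Sb_S\le M^{2/d}\,b_* .\tag{4}$$
In particular, in probability,
$$\epsilon_0=(1+o(1))\,\frac{1-r}2\,r^{r/(1-r)}\Big(\frac{r\alpha}{e}\Big)^{2r/(1-r)},$$
which has the exponent predicted in [1]. What we need from (4) is its relative width, $O(\ln M/M)$.

### B. Planted ensembles

In each ensemble below, $S$ is a uniform support, $x$ is supported on $S$, and
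$$y=Gx+\sigma z,$$
where $z$ is an independent standard Gaussian vector.

- Under $\mathbb Q_\sigma$, the matrix $G$ is standard Gaussian. Given $G$, we draw $x_S\sim\mathcal N(0,(G_S^{\mathsf T}G_S)^{-1})$.
- Under $\mathbb P^\kappa_\sigma$, where $\kappa\in\{0,1\}$, we first draw $w\sim\mathcal N(0,I_N)$ and put $a=w/\chi$. Here $\chi=\sqrt M$ if $\kappa=0$. If $\kappa=1$, then $\chi^2$ is an independent chi-square variable with $d+1$ degrees of freedom. We set $x_i=a_i$ for $i\in S$. The rows of $G$ are then drawn independently from $\mathcal N(0,(I+\kappa xx^{\mathsf T})^{-1})$.

The ensemble $\mathbb P^0_\sigma$ is ordinary compressed sensing. The ensemble $\mathbb Q_\sigma$ is easy to compare with the random ensemble, and $\mathbb P^1_\sigma$ is a version of it that the reduction can generate.

**Lemma 2.** *(i) Put $\omega=\sigma^2/(1+\sigma^2)$. Under $\mathbb Q_\sigma$ and given $S$, the density of $(G,y/\|y\|)$ relative to the random ensemble is*
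$$\ell(b_S)=\omega^{-d/2}\big(1+(\omega^{-1}-1)b_S\big)^{-M/2}.$$

*(ii) Every event $E$ determined by $(S,G,y)$ and independent randomness satisfies*
$$\mathbb Q_\sigma(E)^2\le(M/d)\,\mathbb P^1_\sigma(E).$$

*Proof.* (i) Given $S$ and $G$, the vector $y$ is centered Gaussian, with covariance proportional to $\Sigma=P_S+\omega(I-P_S)$. Its direction $u$ has density $(\det\Sigma)^{-1/2}(u^{\mathsf T}\Sigma^{-1}u)^{-M/2}$ relative to the uniform law.

(ii) Fix $S$ and regard $x$ as a vector in $\mathbb R^k$. Write $D(W)=\det(W^{\mathsf T}W)^{1/2}$. Under $\mathbb Q_\sigma$, the density of $(G_S,x)$ is proportional to
$$D(G_S)\exp\big(-\tfrac12\|G_S\|_F^2-\tfrac12\|G_Sx\|^2\big).$$
Substitute $W=G_S(I+xx^{\mathsf T})^{1/2}$. The density of $(W,x)$ is then proportional to
$$D(W)\,e^{-\|W\|_F^2/2}\,(1+\|x\|^2)^{-(M+1)/2}.$$
The last factor is proportional to the density of $w_S/\chi$. Hence $d\mathbb Q_\sigma/d\mathbb P^1_\sigma=D(W)/\mathbb ED(W)$, where $W$ is standard Gaussian under $\mathbb P^1_\sigma$.

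The variable $D(W)$ is a product of independent chi variables $\chi_{d+1},\dots,\chi_M$. The Gaussian Poincaré inequality gives $(\mathbb E\chi_m)^2\ge m-1$. The second moment of the likelihood ratio is therefore at most $\prod_{m=d+1}^Mm/(m-1)=M/d$. The Cauchy–Schwarz inequality completes the proof. ∎

## IV. Limits on practical performance

### A. Recovery of a planted support

All three theorems rest on the following reduction, which is proved in Appendix B.

**Proposition 3.** *Let $\theta\in(0,1]$ satisfy $\theta r(\gamma-1)>1/2$, and let $K_0\ge1$. There are $\nu,c_1>0$ with the following property.*

*Let $\kappa\in\{0,1\}$ and $M^{-K_0}\le\sigma\le1$. Suppose that a selection algorithm achieves $|\hat S\cap S|\ge\theta k$ with probability $p'$ under $\mathbb P^\kappa_\sigma$. Then there is a test for LWE$(\nu,K_0+2)$ with advantage at least*
$$\frac{p'-M^{-c_1M}}{2N}.$$
*The test calls the algorithm once and otherwise runs in polynomial time.*

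The condition on $\theta$ compares two entropies. Once a lattice is hidden in the basis, $y$ carries only about $\frac12M\ln M$ nats about $S$. Naming $\theta k$ elements of $S$ requires about $\theta r(\gamma-1)M\ln M$ nats.

### B. Search for the best combination

For $F\ge1$, call an output $\hat S$ *$F$-successful* if it contains at least half of some support $S$ with $\epsilon(S)\le F\epsilon_0$. In particular, any support whose distortion is at most $F\epsilon_0$ is $F$-successful.

**Theorem 1.** *Let $\gamma>1+1/r$. There are constants $\nu,K,c_2>0$ with the following property. Fix $p>0$, and let $1\le F\le M^{c_2}$. Suppose that a selection algorithm is $F$-successful with probability at least $p$ in the random ensemble. Then one call to it, with polynomial additional time, gives a test for LWE$(\nu,K)$ with advantage at least*
$$F^{-M}M^{-\gamma-3}.$$

*Consequently, the probability of $F$-success tends to zero in each of the following cases.*

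1. *Under (H1): for every polynomial-time algorithm, with $F=1+C\ln M/M$ for any constant $C$.*
2. *Under (H2): for every algorithm running in time $2^{cM}$, with $F=1+c$, for some $c>0$.*
3. *Under (H3): for every polynomial-time algorithm, with $F=M^c$, for some $c>0$.*

Case 1 excludes finding the optimum. Case 3 says that the exponent $2r/(1-r)$ itself is out of reach in polynomial time.

*Proof.* Put $t=FM^{2/d}b_*$, and choose $\sigma$ so that $\omega=tk/d$. We have $b_*=M^{-2(\gamma-1)r/(1-r)+o(1)}$ and $(\gamma-1)r>1$. So if $c_2\le1$, then $M^{-K_0}\le\sigma\le1$ for a constant $K_0\ge1$ independent of $F$.

Before calling the algorithm, replace the length of $y$ by an independent $\chi_M$ variable. This changes neither the random ensemble nor any $b_S$. The output now depends only on $(G,y/\|y\|)$ and independent randomness.

If $b_S\le t$, then Lemma 2(i) and (2) give
$$\ell(b_S)\ge\Big(\frac{tk}d\Big)^{-d/2}\Big(\frac kM\Big)^{M/2}
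=\binom Nk\Big(\frac t{b_*}\Big)^{-d/2}
=\binom Nk\frac{F^{-d/2}}M .$$
By (4), with probability at least $p-o(1)$ in the random ensemble, $\hat S$ contains half of some such support. Let $E$ be the event $|\hat S\cap S|\ge k/2$. Taking the expectation in the random ensemble, we obtain
$$\mathbb Q_\sigma(E)=\binom Nk^{-1}\mathbb E\sum_S\ell(b_S)\,\mathbf 1\{|\hat S\cap S|\ge k/2\}\ge(p-o(1))\frac{F^{-d/2}}M .$$
Lemma 2(ii) gives $\mathbb P^1_\sigma(E)\ge cp^2F^{-d}M^{-2}$.

Since $r(\gamma-1)>1$, Proposition 3 applies with $\theta=1/2$. Taking $c_2=\min(1,c_1/2)$ makes its error term negligible and gives the stated advantage. The three cases follow by substituting $F$. ∎

### C. Certification

Exact solvers and convex relaxations also produce lower bounds on $\epsilon_0$. Under the standard assumption alone, efficiently certified bounds cannot typically come within any polynomial factor of the truth.

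**Theorem 2.** *Assume (H1). Let $\gamma>1+1/r$ and $K_0\ge1$. Suppose that a polynomial-time algorithm never accepts an input with $\epsilon_0\le M^{-K_0}$. Then, for large $M$, it accepts the random ensemble with probability less than $2/3$.*

*Proof.* Suppose that the acceptance probability is at least $2/3$ for infinitely many $M$. We construct a selection algorithm for $\mathbb Q_\sigma$ with $\sigma=M^{-K_0}$.

Rescale $y$ as in the previous proof. For each index $i$ separately, replace column $i$ by a fresh Gaussian column and run the certifier. Let $\hat S$ be the set of indices at which it accepts. If there are more than $k$ of them, return the empty set.

With probability tending to one, $\epsilon(S)\le M^{-K_0}$. Replacing a column outside $S$ preserves this inequality, so in that event $\hat S\subset S$.

Now choose $i$ uniformly from $S$. Put $I=S\setminus\{i\}$, and let $G'$ be the modified matrix. We claim that $(G',y/\|y\|)$ is within $o(1)$ in total variation of the random ensemble.

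In the random ensemble, $b_S=b_I\xi$, where $\xi\sim\mathrm{Beta}(d/2,1/2)$ is independent of $(G',y)$. Integrate out the old column in Lemma 2(i). Given $I$, the pair $(G',y/\|y\|)$ then has density $\mathbb E_\xi\,\ell(b_I\xi)$. This is a nonincreasing function of $b_I$, so it is a mixture over $t$ of the densities
$$\mathbf 1\{b_I\le t\}\big/\Pr(b_I\le t).$$
Averaging over $I$ gives a mixture of the densities $Z_t/\mathbb EZ_t$ for sets of size $k-1$.

It remains to locate $t$. Before rescaling, $\|y-P_Iy\|^2$ has bounded mean and dominates a $\chi_1^2$ variable, while $\|y\|^2/k\to1$. Hence $M^{-2}\le b_I\le M^{-1/2}/2$ with probability tending to one. In the mixture, $b_I\le t$ always holds. If $t>M^{-1/2}$, the Beta law gives $b_I>M^{-1/2}/2$ with conditional probability at least $1/2$. Therefore $t\in[M^{-2},M^{-1/2}]$ with probability tending to one, and Proposition 1 proves the claim.

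It follows that $\mathbb E|\hat S\cap S|\ge(2/3-o(1))k$ under $\mathbb Q_\sigma$. Thus $|\hat S\cap S|\ge k/2$ with probability at least $1/4$. Lemma 2(ii) and Proposition 3 now contradict (H1). ∎

### D. Application to compressed sensing

**Theorem 3.** *Let $y=Ax_0+M^{-K_0}z$ with $K_0\ge0$. Here $x_0$ has a uniform support $S$ and independent standard Gaussian non-zero entries, and $A$, $x_0$, $z$ are independent.*

1. *Assume (H1), and let $\theta\in(0,1]$ satisfy $\theta r(\gamma-1)>1/2$. Every polynomial-time selection algorithm achieves $|\hat S\cap S|\ge\theta k$ with probability only $M^{-\omega(1)}$.*
2. *If $K_0>(\gamma-1)r/(1-r)$, exhaustive search recovers all but $o(k)$ elements of $S$ with probability tending to one.*

*Proof.* Part 1 is Proposition 3 with $\kappa=0$.

For part 2, put $\sigma=M^{-K_0}$ and fix $\zeta>0$. With probability tending to one, $\|y-P_Sy\|\le2\sigma\sqrt M$, and every set of at least $\zeta k$ non-zero entries of $x_0$ has squared norm at least $c_\zeta M$.

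Let $T$ be a support that misses at least $\zeta k$ elements of $S$. Condition on such an $x_0$ and on the columns in $T$. Then $y-P_Ty$ is an isotropic Gaussian vector in dimension $d$, with variance at least $c_\zeta$. The probability that some such $T$ has $\|y-P_Ty\|\le2\sigma\sqrt M$ is therefore at most $\binom Nk(C_\zeta\sigma)^d$, which tends to zero. ∎

## V. Conclusion

For a Gaussian basis with $M^\gamma$ columns and $\gamma>1+1/r$, exhaustive search has no polynomial-time substitute on typical instances, unless worst-case lattice problems have efficient quantum algorithms. Under the same assumption, the minimum distortion cannot typically be certified within any polynomial factor.

Two restrictions remain. First, hardness of search within a constant or polynomial factor uses (H2) or (H3), because the reduction pays for the number of near-optimal supports. We do not determine the best exponent attainable in polynomial time. Second, the hidden lattice leaves about $\frac12M\ln M$ nats in the data, whereas a support has only $O(M)$ nats of entropy when $\alpha$ is fixed. That regime needs a different idea.

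## Appendix A: Calculations for the minimum distortion

We prove Proposition 1, conditionally on $y$. The proof uses only $k=rM+O(1)$, so it covers both support sizes.

### 1. Beta estimates

Let $\Psi_{a,b}$ be the distribution function of $\mathrm{Beta}(a/2,b/2)$. For $z\le a/(a+b)$, the Chernoff bound of [20, Lemma 2.2] reads
$$\Psi_{a,b}(z)\le\Big(\frac{z(a+b)}a\Big)^{a/2}\Big(\frac{(1-z)(a+b)}b\Big)^{b/2}.\tag{A1}$$
With the factor $1-z$ omitted, it holds for every $z\ge0$.

Let $i+j=k$ with $j\ge2$, and let $0<u\le1$ and $t\le1/2$. Then
$$\Psi_{d,j}(t/u)\le2^iu^{-d/2}\,\Psi_{d,k}(t).\tag{A2}$$
To see this, rescale the integration variable by $u$. For $z\le\min(t,u)$ we have $(1-z/u)^{j/2-1}\le2^i(1-z)^{k/2-1}$. The normalizing prefactor of the Beta density increases with its second parameter, which gives (A2).

Since $\gamma>1+1/r$, we can fix $\eta\in(0,1)$ such that
$$b_*\le M^{-2-2\eta},\qquad 2+(1+\eta)\frac{1-r}r<\gamma.\tag{A3}$$
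Write $m=\mathbb EZ_t$. By (3), $m\ge c\sqrt M$ throughout the stated range of $t$.

### 2. Regular supports

For a nonempty proper subset $I$ of a support $S$, put
$$i=|I|,\qquad j=k-i,\qquad \xi_I=\frac{b_I-b_S}{1-b_S}.$$
Note that $b_I\ge\xi_I$. Given the span of the columns in $S$, the span of those in $I$ is a uniform subspace of it. Hence $\xi_I\sim\mathrm{Beta}(j/2,i/2)$, independently of $b_S$.

Call $S$ *regular* if the following hold:

- (a) $t(1-\ln M/M)\le b_S\le t$;
- (b) $\xi_I\ge(j/k)^3/\ln M$ for every such $I$;
- (c) $\xi_I\ge M^{-2(1+\eta)i/k}$ whenever $i\le\eta k/4$.

Condition on $b_S\le t$. The density of $b_S$ at $z$, divided by $z^{d/4}$, increases on $(0,M^{-1/2}]$. So (a) fails with probability at most $(1-\ln M/M)^{d/4}=o(1)$.

By (A1), $\Psi_{j,i}(z)\le(ezk/j)^{j/2}$. Together with $\binom kj\le(ek/j)^j$, this bounds the failure probability of (b) by
$$\sum_{j\ge1}(e^3/\ln M)^{j/2}=o(1).$$

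For (c), take $z=M^{-2(1+\eta)i/k}$. Then $z\le j/k$, and
$$z^{j/2}\le M^{-(1+\eta/2)i},\qquad (1-z)k/i\le4\ln M .$$
By (A1) and $\binom ki\le M^i$, the failure probability is at most
$$\sum_{i\ge1}(4eM^{-\eta}\ln M)^{i/2}=o(1).$$

Thus the number $Z'\le Z_t$ of regular supports has mean $(1-o(1))m$. It suffices to prove that $\operatorname{Var}Z'=o(m^2)$.

### 3. Variance

The regularity events of disjoint supports are independent. Suppose instead that $S\cap S'=I$ is nonempty and that $S'\neq S$. Given the columns in $S$, the probability that $b_{S'}\le t$ is $\Psi_{d,j}(t/b_I)$. Let $\pi_i$ be the supremum of this probability over regular configurations of $S$.

The number of supports meeting $S$ in exactly $i$ indices satisfies
$$n_i\le\min\Big\{\binom Nk\binom ki\Big(\frac kN\Big)^i,\ M^{(\gamma+1)j}\Big\}.$$
Moreover,
$$\operatorname{Var}Z'\le m\Big(1+\sum_{i=1}^{k-1}n_i\pi_i\Big).$$
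We show that the sum is $o(m)$. Fix a sufficiently small $\delta>0$.

*Small overlaps, $i\le\eta k/4$.* By (c) and (A2),
$$n_i\pi_i\le m\big(2k^2N^{-1}M^{(1+\eta)d/k}\big)^i .$$
The base tends to zero by (A3).

*Intermediate overlaps, $i>\eta k/4$ and $j>\delta M$.* By (b) and (A2),
$$n_i\pi_i\le m\,4^k(k/N)^{\eta k/4}(\delta^{-3}\ln M)^{d/2}\le mM^{-cM}.$$

*Large overlaps, $j\le\delta M$.* If $t\ge M^{-2-\eta}$, then (3) and (A3) give $m\ge M^{\eta d/3}$. The sum of the $n_i$ over this range is then $o(m)$ for small $\delta$.

If $t<M^{-2-\eta}$, then (a) and (b) give $b_I/t\ge1+j^3M^{\eta/2-1}$. By (A1),
$$\pi_i\le(eM)^{j/2}\big(1+j^3M^{\eta/2-1}\big)^{-d/2}.$$
For $j\le\sqrt M$, the last factor is at most $\exp(-c\min\{jM^{\eta/2},M\})$. For $j>\sqrt M$, it is at most $M^{-d/4}$. In both cases it is at most $M^{-(\gamma+3)j}$ when $\delta$ is small. Hence $n_i\pi_i\le M^{-j}$.

All estimates are uniform in $t$, which proves Proposition 1. ∎

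## Appendix B: Calculations for the reduction

### 1. Parameters

We prove Proposition 3. Choose $\delta>0$ such that
$$(\theta-\delta)\,r(\gamma-1)>\tfrac12+8\delta.\tag{B1}$$
Set
$$K=K_0+2,\qquad \nu=\delta/K,\qquad \tau=M^{-\delta},\qquad h=\tau^3/\sqrt M .$$
Then $\rho\le\sigma/M$ and $q^n\le2^MM^{\delta M}$.

We construct a test whose input is $B$ together with a matrix $U\in\mathbb T^{M\times N}$. Either $U$ is uniform, or its columns have the form (1) with independent pairs $(s_i,e_i)$.

Such a test gives an LWE test whose advantage is smaller by a factor $N$. To obtain it, put the challenge in a uniformly chosen column, generate the earlier columns by (1), and make the later ones uniform.

The test first draws $S$, $a$ and $x$ as in $\mathbb P^\kappa_\sigma$, and sets
$$H=\{i:|a_i|\ge\tau/\sqrt M\},\qquad S_0=S\setminus H,\qquad S_1=S\cap H .$$
It rejects unless
$$\|x\|\le1/\tau,\qquad|H|\ge N/2,\qquad|S_0|\le\delta k.\tag{B2}$$

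We check that (B2) fails with probability at most $M^{-cM}$. Outside an event of that probability, chi-square tail bounds give
$$\tau M\le\chi^2\le M/\tau,\qquad \|w_S\|^2\le M/\tau,$$
which imply the first condition. Given such a $\chi$, each index lies outside $H$ independently, with probability at most $\sqrt\tau$. The other two conditions therefore fail with probabilities at most $2^N\tau^{N/4}$ and $2^k\tau^{\delta k/2}$.

### 2. Lifting residues to Gaussian rows

For $g\in\mathbb R^N$, define
$$R(g)=(a_ig_i/h\bmod1)_{i\in H}\in\mathbb T^H .$$
Let $f_\kappa$ be the density of $R(g)$ when $g\sim\mathcal N(0,(I+\kappa xx^{\mathsf T})^{-1})$.

By (B2), the covariance of $(a_ig_i/h)_{i\in H}$ is at least $\tau^{-4}(1+\tau^{-2})^{-1}I\succeq\frac12\tau^{-2}I$. The Fourier series of $f_\kappa$ then gives, for every $u$ and both values of $\kappa$,
$$|f_\kappa(u)-1|\le\sum_{v\in\mathbb Z^H\setminus\{0\}}e^{-\pi^2\|v\|^2/\tau^2}\le M^{-2}.\tag{B3}$$

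Let $\lambda_u$ be the standard Gaussian law conditioned on $R(g)=u$. Its coordinates are independent. Outside $H$ they are standard Gaussian. For $i\in H$, coordinate $i$ is supported on $(h/a_i)(u_i+\mathbb Z)$, with weights proportional to $e^{-g_i^2/2}$. This law can be sampled efficiently, and it does not depend on $S$.

To generate a row of $G$, let $u$ be the corresponding row of $U$, restricted to $H$. Draw $g$ from $\lambda_u$, keep it with probability $e^{-\kappa\langle g,x\rangle^2/2}$, and repeat until a draw is kept. For every $u$, each draw is kept with probability
$$(1+\kappa\|x\|^2)^{-1/2}\,\frac{f_\kappa(u)}{f_0(u)}\ge\frac\tau2 .$$
The resulting row has the law $\mathcal N(0,(I+\kappa xx^{\mathsf T})^{-1})$ conditioned on $R(g)=u$.

Write $\lambda_U$ for the product of the laws $\lambda_u$ over the rows. Whenever (B2) holds, and for every $U$,
$$\text{the law of }G\text{ has density at most }(2/\tau)^M\text{ relative to }\lambda_U.\tag{B4}$$

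The test forms $y=Gx+\sigma z$ and runs the selection algorithm. It accepts if $|\hat S\cap S|\ge\theta k$.

### 3. Uniform input

Under $\mathbb P^\kappa_\sigma$, the residues of each row have density $f_\kappa$. In the test they have density $1$. Given the residues, the two experiments agree.

By (B3), on the event (B2) the likelihood ratio of the test's experiment to $\mathbb P^\kappa_\sigma$ is at least $(1+M^{-2})^{-M}\ge1/2$. The test therefore accepts with probability at least
$$\tfrac12\big(p'-M^{-cM}\big).\tag{B5}$$

### 4. Structured input

Let $\Lambda=\mathbb Z^M+B\mathbb Z^n/q$. This lattice is a union of at most $q^n$ cosets of $\mathbb Z^M$. For every $i\in H$, the column $G_i$ satisfies $a_iG_i/h-e_i\in\Lambda$. Consequently
$$y=Gx_{S_0}+hv+h\bar e+\sigma z,\qquad v\in\Lambda,\quad \bar e=\sum_{i\in S_1}e_i,\tag{B6}$$
where $x_T$ denotes $x$ with its entries outside $T$ set to zero.

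We discard two unlikely events. First, $\bar e\sim\mathcal N(0,|S_1|\rho^2I)$ and $\rho\le\sigma/M$. Hence $\|h\bar e\|>\sigma\sqrt M$ has probability at most $e^{-cM^2}$.

Second, completing the square and using (B3) gives, for every $\phi\in\mathbb R^N$,
$$\mathbb E_{\lambda_u}e^{\langle g,\phi\rangle}=e^{\|\phi\|^2/2}\,\frac{f_0(u-R(\phi))}{f_0(u)}\le\tfrac43e^{\|\phi\|^2/2}.$$
Averaging over Gaussian multiples of a unit vector $\phi$ yields
$$\mathbb E_{\lambda_u}e^{\langle g,\phi\rangle^2/4}\le\tfrac43\sqrt2<2 .$$
Since $\|x_{S_1}\|\le1/\tau$, Markov's inequality and (B4) give
$$\Pr\big(\|Gx_{S_1}\|>\tau^{-2}\sqrt M\big)\le(4/\tau)^Me^{-M/(4\tau^2)}\le M^{-M}.$$

Outside these two events, $v$ belongs to
$$\Lambda_0=\{v\in\Lambda:\|hv\|\le2\tau^{-2}\sqrt M\}.$$
A volume comparison in each coset gives
$$|\Lambda_0|\le q^n\big(C\tau^{-5}\sqrt M\big)^M.\tag{B7}$$

Now condition on $B$, all the pairs $(s_i,e_i)$, the vector $a$, the set $S_0$ and the algorithm's random bits. The set $S_1$ is uniform among the subsets of $H$ of its size.

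Restrict the law of $(S_1,G,y)$ to (B2) and to the complement of the two discarded events. We bound its density relative to the product of the uniform law of $S_1$, the law $\lambda_U$ and Lebesgue measure. Use (B4), (B6) and the inequality $\|\psi-\psi'\|^2\ge\|\psi\|^2/2-\|\psi'\|^2$. The density is at most
$$\Omega(G,y)=\Big(\frac2\tau\Big)^M\frac{e^{M/2}}{(2\pi\sigma^2)^{M/2}}\sum_{v\in\Lambda_0}\exp\Big(-\frac{\|y-Gx_{S_0}-hv\|^2}{4\sigma^2}\Big).$$
This bound does not depend on $S_1$. By (B7),
$$\int\Omega(G,y)\,dy=(2/\tau)^M(2e)^{M/2}|\Lambda_0|\le C^MM^{(1/2+7\delta)M}.$$

For fixed $(G,y)$, the output $\hat S$ is fixed, and acceptance requires $|\hat S\cap S_1|\ge(\theta-\delta)k$. For uniform $S_1$, a union bound over subsets of $\hat S$ shows that this has probability at most
$$2^k(2k/N)^{(\theta-\delta)k}\le C^MM^{-(\theta-\delta)r(\gamma-1)M}.$$
By (B1), the product of the last two bounds is at most $C^MM^{-\delta M}$.

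Adding back the discarded events, the test accepts a structured input with probability at most $M^{-cM}$. Comparing with (B5) and dividing by $N$ proves Proposition 3. ∎
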